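# Bounding the Kullback–Leibler risk by multifold refitting when observations are not identically distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leave-$m$-out cross-validation of maximum likelihood fits when the $n$ observations are independent but not identically distributed and the model may be misspecified. In regular models such heterogeneity makes cross-validation pessimistic. We show that this fails in general, and we find the exact worst case. We assume bounded loglikelihood ratios, a finite metric entropy $H$ and $m\le n/2$, but no smoothness, convexity or identifiability.

Up to a remainder, the excess Kullback–Leibler loss of the full-sample fit is at most $1+\sqrt{n/(n-m)}$ times its cross-validation estimate. Constrained logistic models show that this factor cannot be lowered. A different criterion, computed from the same fits, bounds the loss with constant one. For fixed $m/n$, a fixed bound on the ratios and $H\le n$, the mean remainder per observation is $O\{n^{-1/2}+(H/n)^{2/3}\}$, whereas uniform convergence gives $(H/n)^{1/2}$.

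In a local asymptotic framework with finitely many parameter values, we also identify the averages of cross-validation statistics over $m$ that are never optimistic. Under an integrability condition on the weights, they are exactly the mixtures of the new criteria.

**Keywords:** cross-validation, fixed design, Kullback–Leibler information, misspecification, nonregular model, resampling penalty.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent observations with different distributions, as in regression on a fixed design, and let a possibly incorrect model be fitted by maximum likelihood. The Kullback–Leibler risk measures how well the fit predicts a new realization of the same $n$ observations. Multifold, or leave-$m$-out, cross-validation estimates this risk by deleting $m$ observations, refitting, and scoring the deleted ones. Its usual justification is that deleted and retained observations have the same distribution. Here they do not.

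Vidoni (2015) computed the resulting bias for smooth models of fixed dimension. He found a first-order term that vanishes for identically distributed data or a correct model, and otherwise makes cross-validation pessimistic. The same sign is familiar from bootstrap and sandwich variance estimators (Liu, 1988; Abadie, Imbens and Zheng, 2014). This suggests that cross-validation is at least safe under heterogeneity. As Vidoni notes, however, his expansions need not hold outside the standard framework, for instance when the dimension grows. We ask whether cross-validation remains safe there and, if not, which criterion does.

Earlier work does not appear to settle this question. Li (1987) and Andrews (1991) treat linear smoothers on a fixed design. For general procedures, the theory either concerns the subsample fits rather than the final one, or assumes stability (Lecué and Mitchell, 2012; Bayle et al., 2020; Lei, 2025). For empirical risk minimization, the bounds of Kearns and Ron (1999) have the same order as those for the training error. Rademacher penalties cover arbitrary classes, but they bound a supremum of deviations or lose constant factors (Bartlett, Boucheron and Lugosi, 2002; Koltchinskii, 2006). Resampling penalties are known to be first-order exact in particular settings, such as regular parametric models (Shibata, 1997) and histograms (Arlot, 2009). Wainwright (2025) bounds the fixed-design error of penalized least squares under heterogeneous symmetric noise.

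Put $s=\sqrt{n/(n-m)}$. We prove three results. The first two assume bounded loglikelihood ratios, finite metric entropy and $m\le n/2$, and hold up to an explicit remainder.

1. Cross-validation understates the excess loss of the full-sample fit by a factor of at most $1+s$. For every fixed $m/n$, some logistic models come arbitrarily close to this factor. The worst case therefore exceeds two, however small the fraction left out.
2. The training loss plus $(1+s)n/m$ times the mean likelihood gain from refitting is an upper bound for the loss. The multiplier cannot be reduced.
3. In a local limit with finitely many parameter values, this criterion is an average of cross-validation statistics over validation sizes up to $m$. Among averages with suitably integrable weights, mixtures of such criteria are the only ones that are never optimistic.

The criterion belongs to the family of resampling penalties studied by Shibata (1997) and Arlot (2009). When $m/n$ is small it doubles the gain from refitting, as in the slope heuristic of Birgé and Massart (2007). What is new is its exact multiplier and its validity in nonregular models with heterogeneous data.

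The proofs borrow three devices: smoothing of maxima (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2013), forward and backward martingales (Lyons and Zheng, 1988), and cancellation of second-order terms by symmetry, as in Stein's method (Röllin, 2008).

## 2 Assumptions and preliminary results

### 2.1 Preliminaries

The candidate model assigns the density $f_i(\cdot;\omega)$ to $Y_i$, where $\omega$ ranges over an arbitrary set $\Omega$. Fix reference densities $f_i^0$ and put
$$
\xi_i(\omega)=\log f_i^0(Y_i)-\log f_i(Y_i;\omega),\qquad r_i(\omega)=E\,\xi_i(\omega).
$$
For $q\subseteq\{1,\dots,n\}$, let $L_q$, $L_{(q)}$ and $L$ be the sums of the $\xi_i$ over $q$, over its complement and over all indices. Define $K_q$, $K_{(q)}$ and $K$ in the same way from the $r_i$. Thus $K(\omega)$ is the Kullback–Leibler divergence of the model at $\omega$ from the truth, minus that of the reference. The reference only fixes an origin, and it cancels when models are compared.

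Let $\hat\omega$ minimize $L$. Let $\hat\omega_{(q)}$ minimize $L_{(q)}$ and depend only on $q$ and the observations outside $q$. We assume that measurable minimizers exist; ties may be broken in any way. We call $K(\hat\omega)$ the loss and $EK(\hat\omega)$ the risk.

Write $k=n-m$ and $s=\sqrt{n/k}$. The symbol $\operatorname{ave}_q$ denotes an average over a list of validation sets of size $m$. The list is independent of the data, each of its sets is uniformly distributed, and every index occurs in it equally often. Examples are the list of all $\binom nm$ sets, in random order, and the folds of a random partition.

**Definition 2.1.** *The cross-validation criterion and the refitting criterion are*
$$
CV_m=\frac nm\operatorname{ave}_q L_q(\hat\omega_{(q)}),
$$
$$
U_m=L(\hat\omega)+(1+s)\frac nm\operatorname{ave}_q\{L_{(q)}(\hat\omega)-L_{(q)}(\hat\omega_{(q)})\}.
$$

When all sets are used, $CV_m$ is the reference loglikelihood minus Vidoni's statistic $\Psi_{CV(m)}$. We also write $\bar K_m=\operatorname{ave}_qK(\hat\omega_{(q)})$ for the mean loss of the subsample fits.

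### 2.2 Basic assumptions

We use constants $b,\sigma>0$ and $H\ge1$ with the following properties.

**(A1)** For all $i$ and $\omega$, $|\xi_i(\omega)|\le b$ and $n^{-1}\sum_jE\xi_j(\omega)^2\le\sigma^2$.

**(A2)** $\Omega$ is the union of at most $e^H$ fixed sets, on each of which every $\xi_i(\cdot)$ varies by at most $b/n$, whatever the value of $Y_i$.

For a Lipschitz parametrization of dimension $d$, $H$ is typically of order $d\log n$. The proofs never use the fact that $\xi_i$ is a loglikelihood ratio, so they apply to other losses too. For $p\ge1$, put
$$
\delta_p=\sigma\sqrt{\frac pm}+(b\sigma^2)^{1/3}\Big(\frac Hm\Big)^{2/3}+\frac{b(H+p)}m .
$$
The letter $C$ denotes absolute constants. We write
$$
X\lesssim X'\quad\text{if}\quad \|(X-X')_+\|_p\le Cn\delta_p\ \text{ for every }p\ge1 .
$$
This implies $EX\le EX'+Cn\delta_1$. By Markov's inequality it also implies that $X\le X'+Cn\delta_p$ with probability at least $1-e^{-p}$.

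### 2.3 Maxima of permuted sums

The main tool compares a maximum computed on the full sample with one computed on a random subsample.

**Proposition 2.1.** *Let $\zeta_1,\dots,\zeta_n$ be independent random functions on a set of at most $e^H$ points, with means $\mu_i$. Suppose that, pointwise,*
$$
|\zeta_i|\le b,\qquad n^{-1}\textstyle\sum_iE\zeta_i^2\le\sigma^2\le b^2,\qquad \sum_i\mu_i=0 .
$$
*Let $A$ be a deterministic function with $|A|\le n\sigma$. Let $\pi$ be a uniform permutation, independent of the $\zeta_i$, and put*
$$
M_t=\max_\omega\Big\{\sqrt{n/t}\,\sum_{j\le t}\zeta_{\pi(j)}(\omega)+A(\omega)\Big\}.
$$
*If $m\le n/2$, then $\|(M_n-M_k)_+\|_p\le Cm\delta_p$ for all $p\ge1$. If every $\mu_i$ is zero, then also $\|M_n-M_k\|_p\le Cm\delta_p$.*

Thus, with square-root scaling, subsampling nearly preserves the maximum of centred noise. Heterogeneous means can only increase it. All proofs are given in the Appendix.

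## 3 Optimism of multifold criteria

### 3.1 Non-asymptotic bounds

**Theorem 3.1.** *Assume (A1), (A2) and $m\le n/2$. Then*
$$
L(\hat\omega)\ \lesssim\ K(\hat\omega)\ \lesssim\ U_m\ \lesssim\ (1+s)\,CV_m-s\bar K_m. \tag{3.1}
$$
*In particular, with $K^*=\inf_\Omega K$,*
$$
K(\hat\omega)-K^*\ \lesssim\ (1+s)(CV_m-K^*). \tag{3.2}
$$
*If $r_i$ does not depend on $i$, then also $U_m\lesssim\bar K_m\lesssim CV_m$.*

The last assertion shows that the factor $1+s$ in (3.2) comes from heterogeneity alone.

For likelihood models the excess loss is often of the order of the dimension. The next version works on that scale.

**Corollary 3.1.** *Let $n\ge3$ and $m\le n/2$. Suppose that, for some $\kappa>0$ and $0<h\le1$, and for all $i$ and $\omega$,*
$$
K(\omega)\ge0,\qquad \sum_jE\xi_j(\omega)^2\le\kappa\{1+K(\omega)\},\qquad \xi_i(\omega)^2\le h\{1+K(\omega)\}.
$$
*Suppose that (A2) holds with $\sqrt h$ in place of $b$. Put*
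$$
\rho_p=\Big(\frac{\kappa pn}m\Big)^{1/2}+h^{1/6}\kappa^{1/3}\Big(\frac{Hn}m\Big)^{2/3}+\frac{\sqrt h\,(H+p)n}m .
$$
*There is a random variable $R$, with $\|R\|_p\le C(1+\rho_p^2)$ for all $p\ge\log n$, such that for every $\epsilon\in(0,1)$*
$$
(1-\epsilon)K(\hat\omega)\le U_m+R/\epsilon,\qquad U_m\le(1+s)\,CV_m+R .
$$

### 3.2 First-order bias and sharpness

A *local array* is a sequence of problems, indexed by $n$, with a common finite set $\Omega$. We require that $\max_{i,\omega}\|\xi_i(\omega)\|_\infty\to0$ and that
$$
K(\omega)\to\mathcal K(\omega),\qquad \sum_i\operatorname{cov}\{\xi_i(\omega),\xi_i(\omega')\}\to J(\omega,\omega'),\qquad \sum_ir_i(\omega)r_i(\omega')\to B(\omega,\omega').
$$
Let $W$ and $V$ be independent centred Gaussian vectors with covariances $J$ and $B$. The first represents sampling noise. The second represents the noise created by splitting a heterogeneous sample. For $0\le\tau\le1$, put
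$$
G(\tau)=E\max_\omega\big\{W(\omega)+\sqrt{1-\tau^2}\,V(\omega)-\tau\mathcal K(\omega)\big\}.
$$
Let $\omega_\tau$ be a maximizer, with $\omega_1$ a function of $W$ only, and define
$$
\mathcal R=E\mathcal K(\omega_1),\qquad \Gamma(\tau)=E\Big\{\mathcal K(\omega_\tau)+\frac{\tau}{\sqrt{1-\tau^2}}V(\omega_\tau)\Big\}\quad(0<\tau<1).
$$

**Proposition 3.1.** *For a local array with $k/n\to\tau^2\in(0,1)$, we have $EK(\hat\omega)\to\mathcal R$, $E\,CV_m\to\Gamma(\tau)$ and*
$$
EU_m\to\frac{G(\tau)-G(1)}{1-\tau}=\frac1{1-\tau}\int_\tau^1\Gamma(u)\,du\ \ge\ \mathcal R. \tag{3.3}
$$

To first order, then, the mean of $U_m$ is an average of the cross-validation curve, uniform in the square root of the training size. Individual points of the curve may lie far below the risk.

**Theorem 3.2.** *Let $k/n\to\tau^2\in(0,1)$.*

*(a) For every $\epsilon>0$ there is a local array of constrained logistic regressions, with $K^*=0$ and $\mathcal R>0$, such that*
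$$
\Gamma(\tau)\le\Big(\frac{\tau}{1+\tau}+\epsilon\Big)\mathcal R,\qquad \limsup n\delta_1\le\epsilon\mathcal R .
$$

*(b) There is a local array for which $\lim EU_m=\mathcal R>\lim EL(\hat\omega)$.*

Since $\tau/(1+\tau)$ is the limit of $1/(1+s)$, part (a) shows that the factor in (3.2) is the best possible. Part (b) shows the same for the multiplier in $U_m$.

One might hope to repair cross-validation by combining several values of $m$. The next theorem describes the averages that succeed.

**Theorem 3.3.** *Let $w$ be a probability measure on $(0,1)$ with $\int(1-\tau)^{-1/2}\,dw(\tau)<\infty$. Then $\int\Gamma\,dw\ge\mathcal R$ holds for every local array if and only if $w$ has a nondecreasing density, that is, if and only if $w$ is a mixture of uniform distributions on intervals $(\tau,1)$.*

In particular, no average over finitely many validation fractions is safe. In view of (3.3), the safe averages are, to first order, the mixtures of the criteria $U_m$.

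## 4 Comments

In a regular model the local parameter ranges over $\mathbf R^d$, $\mathcal K(\omega)=\omega^TI\omega/2$, and $W$ and $V$ are linear in $\omega$. Let $T_J=\operatorname{tr}(I^{-1}J)$ and $T_B=\operatorname{tr}(I^{-1}B)$, where $J$ and $B$ now refer to the scores. A formal evaluation of $G$ gives $G(\tau)=\{T_J+(1-\tau^2)T_B\}/(2\tau)$. The resulting biases of $CV_m$ and $U_m$ are, respectively,
$$
T_B+\frac{s^2-1}2(T_J+T_B)\qquad\text{and}\qquad T_B+\frac{s-1}2(T_J+T_B).
$$
So in the regular case both criteria are pessimistic, and $U_m$ is the less biased. As $s\to1$, both expressions reduce to Vidoni's leave-one-out term $T_B$.

That term is missing from his expansion (3.8) for large $m$, but it does persist. For the $N(\omega,1)$ model with reference $\omega=0$, and observations with unit variance and means $\theta_i$ summing to zero, a direct calculation gives $EK(\hat\omega)=1/2$ and
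$$
E\,CV_m=\frac n{2k}+\Big(1+\frac m{2k}\Big)\frac{\sum_i\theta_i^2}{n-1}.
$$

The gap between the two observable bounds $L(\hat\omega)$ and $U_m$ in (3.1) cannot be closed. Suppose that a nonrandomized interval covers $K(\hat\omega)$ with probability at least $1-\alpha>0$ for all independent observations. If every $Y_i$ is a point mass, then $K=L$. Hence the interval must contain $L(\hat\omega)$ for every sample, and so with probability $1-\alpha$ it contains everything between $L(\hat\omega)$ and $K(\hat\omega)$. For identically distributed data, Theorem 3.1 shows that $U_m$ exceeds $K(\hat\omega)$ by at most the remainder plus $\bar K_m-K(\hat\omega)$, which is the cost of fitting with $k$ observations instead of $n$.

The upper bound also covers any other estimator $\tilde\omega$ with values in $\Omega$. Under the assumptions of Theorem 3.1, the same proof gives
$$
K(\tilde\omega)\lesssim U_m+\frac{s}{s-1}\{L(\tilde\omega)-L(\hat\omega)\}.
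$$
Since the bounds hold in every $L^p$, they may be applied simultaneously to finitely many models, and hence to a model selected from the data.

The results have limitations. They are upper bounds on the loss, not oracle inequalities. They require global maximization on the training sets. They are uninformative for bounded $m$, and so do not cover leave-one-out. We have not computed $C$, and we do not claim that the exponent $2/3$ is optimal.

## 5 Applications

### 5.1 Logistic regression under arbitrary constraints

Let the $Y_i$ be binary with arbitrary success probabilities. Let $\mathbf X$ be a fixed $n\times d$ design of full column rank, with rows $x_i^T$ and largest leverage $h_{\max}$. Fix $B_0>0$ and put $\Theta=\{\omega:\max_i|x_i^T\omega|\le B_0\}$. Fit the logistic model over any nonempty closed set $\Omega\subseteq\Theta$, defined for example by a limit on the number of nonzero coefficients.

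Take as reference the value $\omega^*$ that minimizes the Kullback–Leibler divergence over $\Theta$. With $\kappa=2(1+e^{B_0})^2e^{-B_0}$, strong convexity and the Lipschitz property of the logistic loss give
$$
\|\mathbf X(\omega-\omega^*)\|^2\le\kappa K(\omega),\qquad \xi_i(\omega)^2\le\{x_i^T(\omega-\omega^*)\}^2\le h_{\max}\|\mathbf X(\omega-\omega^*)\|^2 .
$$
Cover $\mathbf X\Theta$ by Euclidean balls of radius $1/(2n)$. Corollary 3.1 then applies with $h=\kappa h_{\max}$, provided that $h\le1$, and with $H=O(d\log n)$.

If $m/n\le1/2$ is fixed, $\log n=o(d)$ and $h_{\max}d\log^4n\to0$, then $R=o_p(d)$. The remainder is thus negligible against Akaike's penalty, uniformly in the constraint set and in the true probabilities.

### 5.2 Classification on a fixed design

Let $\Omega$ be a class of classifiers of Vapnik–Chervonenkis dimension $d$, with $1\le d\le n$, and let $\xi_i(\omega)$ indicate an error at the $i$-th design point. By Sauer's lemma, (A1) and (A2) hold with $b=\sigma=1$ and $H=d\log(en/d)$.

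Let $m/n\le1/2$ be fixed. Whatever the label probabilities, $U_m/n$ bounds the error rate of the empirical risk minimizer on new labels at the same design points. The mean shortfall is $O\{n^{-1/2}+(H/n)^{2/3}\}$. This is $o(\sqrt{d/n})$ whenever $d\to\infty$ and $d/n\to0$, whereas $\sqrt{d/n}$ is the worst-case order of the optimism of the training error.

## A Appendix

We use the following standard inequality.

**Lemma A.1.** *Let $\chi_1,\chi_2,\dots$ be a finite sequence adapted to a filtration $(\mathcal H_j)$, with $|\chi_j|\le c$, and let $0<\theta\le1/(2c)$. With probability at least $1-e^{-z}$,*
$$
\sum_j\{\chi_j-E(\chi_j\mid\mathcal H_{j-1})\}\le\theta\sum_j\chi_j^2+z/\theta .
$$
*If the $\chi_j$ are nonnegative, then $\sum_j\chi_j\le2\sum_jE(\chi_j\mid\mathcal H_{j-1})+4cz$ with the same probability.*

*Proof.* We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$. Hence the partial products of $\exp[\theta\{\chi_j-E(\chi_j\mid\mathcal H_{j-1})\}-\theta^2\chi_j^2]$ form a supermartingale, and Markov's inequality gives the first claim. For the second, take $\theta=1/(2c)$. □

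**Proof of Proposition 2.1.** It suffices to show that, for each $z\ge1$, the stated differences are at most $Cm\delta_z$ outside an event of probability $Ce^{-z}$. The $L^p$ bounds follow by integration, because $\delta_z\le(z/p)\delta_p$ for $z\ge p$.

We always have $|M_n-M_k|\le mb+(s-1)kb\le2mb$, so we may assume that $H+z\le m$. Replacing $\sigma^2$ by $\max\{\sigma^2,b^2(H+z)/m\}$ preserves the hypotheses and changes $\delta_z$ by a bounded factor. We may therefore also assume that
$$
b^2(H+z)/m\le\sigma^2\le b^2. \tag{A.1}
$$
Put $\beta=\{H/(mb\sigma^2)\}^{1/3}$. Then $\beta b\le1$, and each of
$$
b,\qquad \sigma\sqrt{mz},\qquad H/\beta=\beta^2bm\sigma^2
$$
is at most $m\delta_z$. We write $\equiv$ for equality up to $O(m\delta_z)$ outside an event of probability $Ce^{-z}$. Sums over $t$ run from $k$ to $n-1$.

*Step 1: smoothing.* Define
$$
X_t=\zeta_{\pi(t)},\quad \nu_t=\mu_{\pi(t)},\quad S_t=\sum_{j\le t}X_j,\quad N_t=\sum_{j\le t}\nu_j,\quad w_t=\sqrt{n/t},\quad Z_t=S_t+A/w_t .
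$$
Let $F_t=\beta^{-1}\log\sum_\omega e^{\beta Z_t(\omega)}$. Let $\langle\cdot\rangle_t$ denote averaging over $\omega$ with weights proportional to $e^{\beta Z_t}$, and let $\operatorname{var}_t$ and $\operatorname{cov}_t$ refer to the same weights. Both $F_t-\max Z_t$ and $F_t-\langle Z_t\rangle_t$ lie in $[0,H/\beta]$. In particular,
$$
M_n-M_k\equiv w_nF_n-w_kF_k .
$$

Put $a_t=1/w_{t+1}-1/w_t$, so that $|a_tA|\le\sigma$, and
$$
\Delta_t=Z_{t+1}-Z_t=X_{t+1}+a_tA,\qquad \gamma_t=\nu_{t+1}+a_tA,\qquad e_t=\sigma^2+\langle X_{t+1}^2+\nu_{t+1}^2\rangle_{t+1}.
$$
Since $\beta|\Delta_t|\le2$, the normalized weights at $Z_t+u\Delta_t$, for $0\le u\le1$, are within a factor $e^4$ of one another.

Along this segment, the third derivative of the smoothed maximum is $\beta^2$ times the third central moment of $\Delta_t$. The second derivative of the average of $\gamma_t$ is $\beta^2$ times a mixed third central moment of $(\gamma_t,\Delta_t,\Delta_t)$. Both are $O(\beta^2be_t)$. The trapezoidal rule and Taylor's formula give
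$$
F_{t+1}-F_t=\tfrac12\langle\Delta_t\rangle_t+\tfrac12\langle\Delta_t\rangle_{t+1}+O(\beta^2be_t), \tag{A.2}
$$
$$
\langle\gamma_t\rangle_{t+1}-\langle\gamma_t\rangle_t=\beta\operatorname{cov}_t(\gamma_t,\Delta_t)+O(\beta^2be_t). \tag{A.3}
$$

*Step 2: two filtrations.* Let $\mathcal F_t$ be generated by the pairs $(\pi(j),X_j)$, $j\le t$. Let $\mathcal G_t$ be generated by all the $\zeta_i$ and by $\pi(j)$, $j>t$. The first family increases with $t$ and the second decreases. The functions $S_t$, $N_t$ and $Z_t$ are measurable with respect to both $\mathcal F_t$ and $\mathcal G_t$. Using $\sum_i\mu_i=0$ in the first line, we have
$$
\begin{gathered}
E(X_{t+1}\mid\mathcal F_t)=E(\nu_{t+1}\mid\mathcal F_t)=-\frac{N_t}{n-t},\\
E(X_{t+1}\mid\mathcal G_{t+1})=\frac{S_{t+1}}{t+1},\qquad E(\nu_{t+1}\mid\mathcal G_{t+1})=\frac{N_{t+1}}{t+1}.
\end{gathered}\tag{A.4}
$$

Lemma A.1, a union bound and (A.1) give $\max_\omega\sum_i\zeta_i^2\le6n\sigma^2$ with probability at least $1-e^{-z}$. Moreover, $e_t\le3b^2$ and
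$$
E(e_t\mid\mathcal G_{t+1})\le\sigma^2+\frac2n\max_\omega\sum_i(\zeta_i^2+\mu_i^2).
$$
A second use of Lemma A.1, backwards in $t$, gives $\sum_te_t\le Cm\sigma^2$ with probability at least $1-2e^{-z}$.

The following three rules therefore hold, up to $\equiv$, in any sum over $t$ with bounded, monotone, deterministic weights.

(i) Terms of order $\beta^2be_t$, $b/n$ or $H/(\beta n)$ may be dropped.

(ii) Suppose that $\chi_t^2\le Ce_t$. If $\chi_t$ is $\mathcal F_{t+1}$-measurable, it may be replaced by $E(\chi_t\mid\mathcal F_t)$. If it is $\mathcal G_t$-measurable, it may be replaced by $E(\chi_t\mid\mathcal G_{t+1})$. To see this, apply Lemma A.1 to both signs, with $\theta$ a small multiple of $\sqrt{z/m}/\sigma$. This choice is admissible by (A.1), and the error is $O(\sigma\sqrt{mz})$.

(iii) A difference $\chi_{t+1}-\chi_t$, with all $|\chi_t|\le Cb$, may be dropped. This follows by summation by parts.

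*Step 3: the drift.* Put
$$
y_t=\langle S_t\rangle_t/t,\qquad \alpha_t=\langle A\rangle_t/\sqrt{nt},\qquad u_t=\langle N_t\rangle_t .
$$
Then $y_t$, $\alpha_t$ and $u_t/t$ are $O(b)$, and $\langle Z_t\rangle_t=t(y_t+\alpha_t)$. Also,
$$
a_t\langle A\rangle_t=\tfrac12\alpha_t+O(b/n),\qquad a_t\langle A\rangle_{t+1}=\tfrac12\alpha_{t+1}+O(b/n). \tag{A.5}
$$
Since $(t+1)(1-w_{t+1}/w_t)=\frac12+O(1/n)$, we have
$$
w_{t+1}F_{t+1}-w_tF_t=w_t\Big\{F_{t+1}-F_t-\tfrac12(y_{t+1}+\alpha_{t+1})+O\Big(\frac bn+\frac H{\beta n}\Big)\Big\}.
$$
Sum over $t$ and insert (A.2) and (A.5). By (A.4) and rule (ii), we may replace $\langle X_{t+1}\rangle_t$ by $-u_t/(n-t)$, and $\langle X_{t+1}\rangle_{t+1}$ by $y_{t+1}$. The terms in $y_{t+1}$ cancel, and we obtain
$$
M_n-M_k\equiv\sum_tw_t\Big\{-\frac{u_t}{2(n-t)}+\frac{\alpha_t-\alpha_{t+1}}4\Big\}\equiv-\frac12\sum_t\frac{w_tu_t}{n-t}. \tag{A.6}
$$
If all $\mu_i$ vanish, then $u_t=0$. This proves the second assertion.

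*Step 4: the sign of the heterogeneity term.* Sum (A.3) with weights $1/w_t$. On the left side, the terms involving $A$ drop out by (A.5) and rule (iii). By (A.4) and rules (ii) and (iii), what remains is
$$
\equiv\sum_t\frac1{w_t}\Big(\frac{u_{t+1}}{t+1}+\frac{u_t}{n-t}\Big)\equiv\sum_t\frac1{w_t}\Big(\frac{u_t}t+\frac{u_t}{n-t}\Big)=\sum_t\frac{w_tu_t}{n-t}.
$$
On the right side,
$$
\beta\operatorname{cov}_t(\gamma_t,\Delta_t)=\beta\operatorname{var}_t(\gamma_t)+\beta\operatorname{cov}_t(\gamma_t,X_{t+1}-\nu_{t+1}).
$$
The last term has mean zero given $\mathcal F_t$ and $\pi(t+1)$. Its square is at most $C\beta^2b^2e_t\le Ce_t$, so rule (ii) removes it. Combining this with (A.6) gives
$$
M_n-M_k\equiv-\frac\beta2\sum_t\frac{\operatorname{var}_t(\gamma_t)}{w_t}.
$$
The right side is nonpositive, which proves the first assertion. □

For a single validation set $q$, define
$$
C_q=\frac nmL_q(\hat\omega_{(q)}),\qquad U_q=\frac s{s-1}\{L(\hat\omega)-sL_{(q)}(\hat\omega_{(q)})\}.
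$$
Note that $s^2/(s-1)=(1+s)n/m$ and $s/(s-1)\le2n/m$. Since every index is left out equally often, $\operatorname{ave}_qL_{(q)}(\hat\omega)=L(\hat\omega)/s^2$. It follows that $\operatorname{ave}_qU_q=U_m$. Clearly $\operatorname{ave}_qC_q=CV_m$.

**Lemma A.2.** *Let $m\le n/2$, and let $q$ be a uniform set of size $m$, independent of the data. Suppose that (A1) and (A2) hold on a fixed subset $\Omega_0\subseteq\Omega$. Then each of the following variables has $L^p$ norm at most $Cn\delta_p$:*
$$
1\{\hat\omega\in\Omega_0\}\,\{K(\hat\omega)-U_q\}_+, \tag{A.7}
$$
$$
1\{\hat\omega_{(q)}\in\Omega_0\}\,\Big\{U_q+sK(\hat\omega_{(q)})-(1+s)\frac nmK_q(\hat\omega_{(q)})\Big\}_+, \tag{A.8}
$$
$$
1\{\hat\omega_{(q)}\in\Omega_0\}\,\Big|C_q-\frac nmK_q(\hat\omega_{(q)})\Big|. \tag{A.9}
$$

*Proof.* We may take $\sigma\le b$ and $q=\{\pi(k+1),\dots,\pi(n)\}$. By the Cauchy–Schwarz inequality, $|K|\le n\sigma$ on $\Omega_0$. We apply Proposition 2.1, with $2b$ in place of $b$, to one representative of each set in (A2). Passing from the representatives to suprema over $\Omega_0$ changes $M_k$ and $M_n$ by $O(b)$, so its conclusions hold for these suprema.

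First take $\zeta_i=K/n-\xi_i$ and $A=-K/s$. Then
$$
M_k=-s\inf_{\Omega_0}L_{(q)}\le-sL_{(q)}(\hat\omega_{(q)}),\qquad M_n=\sup_{\Omega_0}\{(1-1/s)K-L\}.
$$
If $\hat\omega\in\Omega_0$, it follows that $(1-1/s)\{K(\hat\omega)-U_q\}\le M_n-M_k$. This gives (A.7).

Next take $\zeta_i=r_i-\xi_i$, whose means vanish, and $A=-K$. Then
$$
M_n\le-L(\hat\omega),\qquad M_k=\sup_{\Omega_0}\{sK_{(q)}-sL_{(q)}-K\}.
$$
Evaluate the last supremum at $\hat\omega_{(q)}$ and use $K_{(q)}=K-K_q$. This shows that $1-1/s$ times the expression in braces in (A.8) is at most $M_k-M_n$, which gives (A.8).

For (A.9), recall that exponential moments of sums sampled without replacement are at most those of sums sampled with replacement (Hoeffding, 1963, Theorem 4). Chernoff's bound, a union bound and (A2) then give
$$
\sup_{\omega\in\Omega_0}\sum_{i\in q}E\xi_i(\omega)^2\le C\{m\sigma^2+b^2(H+z)\}
$$
with probability at least $1-e^{-z}$ over $q$. Condition on such a $q$ and on the observations outside it. If $\hat\omega_{(q)}\in\Omega_0$, Bernstein's inequality gives
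$$
|L_q(\hat\omega_{(q)})-K_q(\hat\omega_{(q)})|\le C\{\sigma\sqrt{mz}+b(H+z)\}\le Cm\delta_z
$$
with conditional probability at least $1-2e^{-z}$. Integration of the tail completes the proof. □

**Proof of Theorem 3.1.** Choose a fixed $\omega'$ with $K(\omega')\le K^*+b$. Then
$$
L(\hat\omega)-K(\hat\omega)\le L(\omega')-K(\omega')+b,
$$
and Bernstein's inequality gives the first relation in (3.1). The other two follow from Lemma A.2 with $\Omega_0=\Omega$, by averaging over $q$ and using the triangle inequality in $L^p$. Relation (3.2) follows because $\bar K_m\ge K^*$.

If $r_i$ does not depend on $i$, then $(n/m)K_q=K$. The last assertion is then immediate from (A.8) and (A.9). □

**Proof of Corollary 3.1.** From $K^2\le n^2h(1+K)$ we get $K\le1+n^2$. Hence the sets $\Omega_j=\{\omega:1+K(\omega)<2^j\}$, $1\le j\le C\log n$, exhaust $\Omega$. On $\Omega_j$, (A1) and (A2) hold with $b^2=2^jh$ and $\sigma^2=2^j\kappa/n$. For these values, $n\delta_p=2^{j/2}\rho_p$.

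For each $j$, take $\Omega_0=\Omega_j$ and add (A.7), (A.8) and $1+s$ times (A.9). Divide the sum by $2^{j/2}$, and let $R_q$ be the maximum over $j$. For $p\ge\log n$,
$$
\|R_q\|_{2p}\le C(C\log n)^{1/(2p)}\rho_{2p}\le C\rho_p .
$$
Using the smallest $\Omega_j$ that contains $\hat\omega$, we get
$$
K(\hat\omega)-U_q\le R_q\sqrt{2\{1+K(\hat\omega)\}}\le\epsilon\{1+K(\hat\omega)\}+R_q^2/(2\epsilon).
$$
Using the smallest one that contains $\hat\omega_{(q)}$, we get in the same way
$$
U_q+sK(\hat\omega_{(q)})-(1+s)C_q\le1+K(\hat\omega_{(q)})+R_q^2/2 .
$$
Since $s\ge1$ and $K\ge0$, both claims follow with $R=1+\operatorname{ave}_qR_q^2/2$. □

**Proof of Proposition 3.1.** Let $q$ be uniform. The central limit theorem for simple random sampling (Hájek, 1960) applies to $K_{(q)}$. By Chebyshev's inequality, the conditional covariance of $L_{(q)}$ given $q$ tends in probability to $\tau^2J$. Applying Lindeberg's theorem conditionally on $q$, we obtain
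$$
\Big(K_{(q)}-L_{(q)},\ \frac knK-K_{(q)}\Big)\Rightarrow\big(\tau W,\ \tau\sqrt{1-\tau^2}\,V\big).
$$
Similarly, $K-L\Rightarrow W$. All these vectors have bounded second moments. Thus $-L_{(q)}/\tau$ converges in distribution to the process maximized in $G(\tau)$, and the expected maxima converge.

For $0<\tau<1$, two points can tie with positive probability only if $W$, $V$ and $\mathcal K$ almost surely agree at them. For $\tau=1$, the same holds with $W$ and $\mathcal K$. Ties therefore do not affect $\Gamma$ or $\mathcal R$. Now
$$
E\,CV_m=\frac nmEK_q(\hat\omega_{(q)}),\qquad \frac nmK_q=K+\frac nm\Big(\frac knK-K_{(q)}\Big),\qquad EU_m=EU_q .
$$
The three limits follow by continuous mapping and uniform integrability.

The maximum in $G$ is locally Lipschitz in $\tau$ on $[0,1)$ and continuous at $1$. Almost everywhere, its derivative is minus the expression inside the expectation defining $\Gamma$. Fubini's theorem gives $G(\tau)-G(1)=\int_\tau^1\Gamma$.

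Finally, evaluate the process at $\omega_1$, which is independent of $V$. This gives $G(\tau)\ge G(1)+(1-\tau)\mathcal R$ for all $\tau\in[0,1]$. □

**Proof of Theorem 3.2.** Fix $v,c>0$ and an integer $d$, and let $n$ run through the multiples of $4d^2$. Split the first half of the observations into $d$ equal groups; these $Y_i$ are Bernoulli$(1/2)$. Split the second half into $d^2$ equal groups. In each of these, half of the $Y_i$ equal $0$ and half equal $1$, with probability one.

With $\mu=\sqrt{2/\pi}$, put
$$
\alpha=\frac{2\mu}{1+c},\qquad D=\frac{d\alpha^2}2,\qquad \alpha'=\frac{vD}{\mu d^2}.
$$
The model has a logit $\theta_i$ that is constant within groups, and the reference is $\theta=0$. Let $\Omega=\{0\}\cup\Omega_1\cup\Omega_2$, where, with $N$ denoting the relevant group size and all signs free:

- on $\Omega_1$, the logit is $\pm2\alpha/\sqrt N$ in each group of the first half and zero in the second half;
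- on $\Omega_2$, the logit is $\pm2\alpha'/\sqrt N$ in each group of the second half and zero in the first half.

Here $\xi_i=\log\cosh(\theta_i/2)-\theta_i(Y_i-\frac12)$, so this is a local array with $K^*=0$. Let $g_j$ and $g_j'$ be independent standard normal variables. On $\Omega_1$ we have $\mathcal K=D$, $V=0$ and $W=\alpha\sum_j\pm g_j$. On $\Omega_2$ we have $\mathcal K=d^2\alpha'^2/2$, $W=0$ and $V=\alpha'\sum_j\pm g_j'$.

Let $d\to\infty$. Then $d^2\alpha'^2/D\to0$, and in $L^2$
$$
\frac{\alpha}{D}\sum_{j\le d}|g_j|\to1+c,\qquad \frac{\alpha'}D\sum_{j\le d^2}|g_j'|\to v .
$$
After division by $D$, the maxima of the process in $G(\tau)$ over $\Omega_1$ and $\Omega_2$ therefore tend to $1+c-\tau$ and $v\sqrt{1-\tau^2}$. The first limit is positive for all $\tau\le1$. Put
$$
\phi(\tau)=v\sqrt{1-\tau^2}-(1+c-\tau).
$$
Since $\phi(1)<0$, we obtain
$$
\frac{\mathcal R}D\to1,\qquad \frac{\Gamma(\tau)}D\to\begin{cases}1,&\phi(\tau)<0,\\[2pt] v\tau/\sqrt{1-\tau^2}=1-\phi'(\tau),&\phi(\tau)>0.\end{cases} \tag{A.10}
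$$
Moreover, $|\Gamma(\tau)|/D$ is bounded by a multiple of $(1-\tau)^{-1/2}$, uniformly in $d$ and $\tau$.

For (a), take $v$ slightly larger than $\sqrt{(1-\tau)/(1+\tau)}$, and take $c$ so small that $\phi(\tau)>0$. The limit of $\Gamma(\tau)/\mathcal R$ is then as close as we wish to $\tau/(1+\tau)$. For fixed large $d$, we have $b=O(n^{-1/2})$, $H$ is fixed, and we may take $n\sigma^2\to2D$. Hence
$$
n\delta_1\to\{2D/(1-\tau^2)\}^{1/2},
$$
which is $o(\mathcal R)$ as $d\to\infty$. This proves (a).

For (b), use $\Omega_1$ alone. Then $\mathcal R=D$ and $G(\tau)=\alpha d\mu-\tau D$. Consequently $EU_m\to D$, while $EL(\hat\omega)\to D-\alpha d\mu$. □

**Proof of Theorem 3.3.** The proof of Proposition 3.1 shows that $\int_\tau^1\Gamma\ge(1-\tau)\mathcal R$ for all $\tau\in[0,1)$. Sufficiency follows by Fubini's theorem.

For necessity, let $0<\tau_1<\tau_2<1$, with neither point an atom of $w$. Choose $v$ and $c$ so that $\phi(\tau_1)=\phi(\tau_2)=0$. Then $v>0$, so $\phi$ is strictly concave, and hence $c=-\phi(1)>0$. If $\int\Gamma\,dw\ge\mathcal R$ for every local array, then (A.10) and dominated convergence give
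$$
\int_{\tau_1}^{\tau_2}\phi'\,dw\le0. \tag{A.11}
$$

Suppose that $w$ has an atom at $\tau_0$. Let $\tau_1\uparrow\tau_0$ and $\tau_2\downarrow\tau_0$, with $\tau_0-\tau_1=o(\tau_2-\tau_1)$. The ratio of any two values of $\phi''$ on $[\tau_1,\tau_2]$ tends to one, so
$$
\phi'(\tau_0)\Big/\max_{[\tau_1,\tau_2]}|\phi'|\to1 .
$$
The mass of the rest of the interval tends to zero. This contradicts (A.11), so the distribution function $\Phi$ of $w$ is continuous.

If $\Phi$ were not convex, there would be an affine function $l$ and points $0<\tau_1<\tau_2<1$ such that $\Phi-l$ vanishes at $\tau_1$ and $\tau_2$ and is positive between them. Since $\int_{\tau_1}^{\tau_2}\phi'\,dl=0$, integration by parts would give
$$
\int_{\tau_1}^{\tau_2}\phi'\,dw=-\int_{\tau_1}^{\tau_2}\phi''(\tau)\{\Phi(\tau)-l(\tau)\}\,d\tau>0,
$$
again contradicting (A.11). Therefore $\Phi$ is convex, and $w$ has a nondecreasing density. □
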